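# Exact Optimal Predictions in a Mixture of Weak & Strong Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Mowst model of Zeng et al. (2024), the confidence of a weak expert decides whether a node is passed to a strong expert. Their main theorem confines the optimal weak prediction to a difference of two sublevel sets. We replace this outer bound by the exact set of optimal predictions, for any number of classes. We do so for the full class of confidence functions and for its symmetric and convex subclasses. Under symmetric confidence, the optimal predictions are precisely those mixtures of top-$k$ truncations of the label distribution that beat the strong expert. This description extends to approximate minimizers with a sharp, dimension-free constant. For the two standard dispersions, variance and negative entropy, the optimal predictions form an explicit curve with at most one open arc removed. No arc is removed if the most likely class has probability at least $1/3$, and this threshold is sharp for every number of classes from four on. A removed arc forces the optimal weak prediction to jump as the quality of the strong expert varies.

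## 1 Introduction

Mowst (Zeng et al., 2024) classifies the nodes of a graph with two experts: a multi-layer perceptron (MLP) and a graph neural network (GNN). The MLP outputs a distribution $p$, which is accepted with probability $C(p)$. Otherwise the GNN answers. The vector $p$ is thus both a prediction and a routing decision, and training distorts it away from the true label distribution. To know what the weak expert learns, one must understand this distortion.

The main theorem of Zeng et al. treats a group of nodes with identical features and a fixed GNN. If the GNN beats every possible MLP on the group, the optimal MLP outputs the uniform distribution. If the MLP can win, the theorem gives an outer bound: the optimal prediction has smaller loss than the GNN, and is at least as confident as the label distribution $\alpha$. The theorem also constructs gates whose optimum is $\alpha$, or has loss close to the GNN's. A corollary narrows the bound to an interval for two classes. We know of no later refinement.

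For more classes, this bound leaves much undecided. Take $\alpha=(0.5,0.4,0.1)$ and any symmetric gate. The prediction $(0.4,0.5,0.1)$ picks the wrong class, yet it satisfies the bound once the GNN's loss exceeds the entropy of $\alpha$ by $0.023$. Moreover, for variance and negative entropy the bound is a full-dimensional region, while the true set turns out to be one-dimensional.

**Contributions.** We give necessary and sufficient conditions in place of the outer bound.

1. We determine exactly which predictions are optimal for some admissible, some symmetric, or some convex confidence function (Theorem 2.4).
2. For variance and negative entropy, we solve the underlying nonconvex problem. The optimal predictions form an explicit curve with at most one gap, and $\max_j\alpha_j\ge 1/3$ is the sharp threshold that excludes a gap (Theorem 2.5).
3. We extend the symmetric characterization to approximate minimizers (Theorem 2.6). This bounds the weak expert's excess classification error by the excess training loss.

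## 2 The Optimal Weak Expert in Mowst

§2.1 and §2.2 set up the problem. §2.3 treats classes of confidence functions, and §2.4 treats the two standard dispersions. §2.5 and §2.6 discuss inexact optimization and a changing strong expert. All proofs are in §A.

**Notations.** There are $n\ge2$ classes, $\mathcal S$ is the probability simplex, and $u=\frac1n\mathbf 1$. We write $q^\downarrow$ for the nonincreasing rearrangement of $q$. A function is *symmetric* if it is invariant under permutations of the classes. Logarithms are natural.

### 2.1 Training objective

We use the formulation of Zeng et al. Nodes are grouped by their features, and the MLP may choose any prediction on each group. Consider a group with label distribution $\alpha$, on which the fixed GNN has average loss $\mu$. Up to an additive constant, the average training loss on this group is

$$
J(p)=C(p)\,\bigl(L(p)-\mu\bigr),\qquad L(p)=-\sum_j\alpha_j\log p_j . \tag{1}
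$$

As in their theorem, all $\alpha_j$ are positive and $\alpha\ne u$. The function $L$ is strictly convex and is infinite on the boundary of $\mathcal S$. Its minimum is $\Delta=L(\alpha)$.

Zeng et al. show that the minimizer of $J$ is $u$ if $\Delta>\mu$, and is $u$ or $\alpha$ if $\Delta=\mu$. These two cases are already exact. **Except in §2.5, we assume $\Delta<\mu$.**

### 2.2 Confidence function

**Definition 2.1** (Zeng et al., 2024). A confidence function is *admissible* if $C=G\circ D$, where:

- the dispersion $D:\mathcal S\to\mathbb R$ is continuous and quasiconvex, vanishes at $u$, and is positive elsewhere;
- $G$ is nondecreasing, $G(0)=0$, and $0<G(x)\le1$ for $x>0$.

All $C$, $D$ and $G$ below are of this kind. The bound of Zeng et al. says that every minimizer $p^*$ satisfies

$$
L(p^*)<\mu,\qquad C(\alpha)\le C(p^*)\le G\Bigl(\max_{L(q)=\mu}D(q)\Bigr). \tag{2}
$$

We first remove the dependence on $G$. Call an interior point $p$ *efficient* for $D$ if it minimizes $L$ over $\{q:D(q)\ge D(p)\}$.

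**Proposition 2.2.** *Fix $D$. A point $p$ minimizes $J$ for some $G$ if and only if $p$ is efficient and $L(p)<\mu$. In that case $G$ can be chosen continuous.*

The constraint $D(q)\ge D(p)$ describes the complement of a convex set, so finding the efficient points is a nonconvex problem.

### 2.3 Interaction between experts

**Definition 2.3.** A prediction $p$ *sharpens* $\alpha$ if the classes can be ordered so that both $\alpha_j$ and $p_j/\alpha_j$ are nonincreasing in $j$.

In such an ordering, put $A_k=\alpha_1+\dots+\alpha_k$, and let $\alpha^{(k)}=(\alpha_1,\dots,\alpha_k,0,\dots,0)/A_k$ be the top-$k$ truncation of $\alpha$. With $r_j=p_j/\alpha_j$ and $r_{n+1}=0$,

$$
p=\sum_{k=1}^n (r_k-r_{k+1})A_k\,\alpha^{(k)} .
$$

So the sharpenings of $\alpha$ are exactly the mixtures of its truncations.

We also need the derivative of the loss in the direction away from $u$:

$$
\chi(p)=\langle\nabla L(p),p-u\rangle=\frac1n\sum_j\frac{\alpha_j}{p_j}-1 .
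$$

**Theorem 2.4.** *Let $p\in\mathcal S$.*

- *(a) $p$ minimizes $J$ for some admissible $C$ if and only if $L(p)<\mu$ and either $p=\alpha$ or $\chi(p)>0$.*
- *(b) $p$ minimizes $J$ for some admissible $C$ with symmetric $D$ if and only if $L(p)<\mu$ and $p$ sharpens $\alpha$.*
- *(c) In both (a) and (b), requiring $C$ to be convex adds exactly the condition $\mu-L(p)\le\chi(p)$.*

*Every $p\neq\alpha$ in these sets is obtained with a convex $D$ and with $C$ proportional to a power of $D$.*

By (b), a symmetric gate never makes the optimal weak expert reverse the order of two classes, or underestimate the mass of the top $k$ classes. This rules out the example of §1. For $n=2$, part (b) gives the interval of Zeng et al. without their strictness assumptions, and shows that every point of it occurs.

If the entries of $\alpha$ are distinct, its sharpenings form a simplex whose vertex matrix is triangular. They therefore occupy a fraction $\prod_k\alpha_k/A_k\le1/n!$ of the volume of $\mathcal S$, however large $\mu$ is.

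Since $\chi(\alpha)=0$, part (c) shows that a convex gate always distorts $\alpha$.

### 2.4 Variance and negative entropy

The two dispersions used by Zeng et al. have the form $D(p)=n\psi(1/n)-\sum_j\psi(p_j)$:

| Dispersion | $\psi(x)$ | Maximizer $s_0$ of $\psi$ |
|---|---|---|
| variance | $x(1-x)$ | $1/2$ |
| negative entropy | $-x\log x$ | $1/e$ |

Order the classes so that $\alpha_1\ge\dots\ge\alpha_n$. For $s\in(0,1)$, put $x_1=s$. Define $x_2,\dots,x_n\in(0,s_0]$ and $p(s)$ by

$$
\psi(x_j)=\frac{\alpha_j}{\alpha_1}\psi(s),\qquad p(s)=\frac{x}{x_1+\dots+x_n}. \tag{3}
$$

Put $p(0)=\alpha$. This is a continuous curve from $\alpha$ towards the vertex $e_1$, and $p_1(s)$ strictly increases along it (§A.4).

**Theorem 2.5.** *Let $D$ be variance or negative entropy, and identify predictions that differ by a permutation of classes with equal $\alpha_j$. There is a set $K\subseteq[0,1)$, depending only on $\alpha$ and $D$, with the following properties.*

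- *(a) The points that minimize $J$ for some $G$ are exactly*
$$\{p(s):s\in K,\ L(p(s))<\mu\}.$$
*For a given $G$, the minimizers are the points $p(s)$ for which $s$ minimizes the scalar function $J(p(s))$.*
- *(b) Either $K=[0,1)$, or there is a single **gap**: $K=[0,s_-]\cup[s_+,1)$ with $0<s_-<s_+<1$. Both $L$ and $D$ strictly increase along each component of $K$. The points $p(s_-)$ and $p(s_+)$ have equal loss and equal dispersion.*
- *(c) If $\alpha_1\ge1/3$, there is no gap. In particular, there is none for $n\le3$.*
- *(d) If $\alpha_1=\alpha_2=\alpha_3$, there is a gap, and it persists under small perturbations of $\alpha$. Hence for every $n\ge4$ and every $t\in(1/n,1/3)$, some $\alpha$ with $\alpha_1=t$ has a gap.*

The $(n-1)$-dimensional region (2) thus reduces to at most two arcs. The label distribution and the dispersion fix the curve. The strong expert and $G$ only select a position on it.

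### 2.5 Approximate minimizers

Training does not reach an exact minimizer, and a discontinuous $G$ may not have one. The next result needs neither.

**Theorem 2.6.** *Let $D$ be symmetric, let $\alpha$ be any positive distribution, and let $\mu\in\mathbb R$. Every interior $p$ sharpens some positive distribution $\alpha'$ with*

$$
C(p)\,\mathrm{KL}(\alpha\,\|\,\alpha')\le J(p)-\inf J .
$$

*The right side cannot be multiplied by any constant smaller than $1$.*

**Corollary 2.7.** *Let $D$ be symmetric. Suppose group $i$ contains a fraction $\pi_i$ of the nodes and has label distribution $\alpha_i$, prediction $p_i$ and predicted class $\hat y_i\in\arg\max_jp_{ij}$. If the total training loss is within $\varepsilon$ of its infimum over the MLP's predictions, then*

$$
\sum_i\pi_i\,C(p_i)\Bigl(\max_j\alpha_{ij}-\alpha_{i\hat y_i}\Bigr)\le\sqrt{2\varepsilon}.
$$

The left side is the weak expert's excess classification error on the nodes it accepts, compared with the best classifier that sees only node features. The bound does not depend on $n$, the gate or the GNN.

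### 2.6 Training dynamics

Mowst trains its experts in turn, so $\mu$ changes between rounds. The upper bound in (2) grows with $\mu$. The following statement concerns the optimum itself.

**Corollary 2.8.**

- *(a) Fix $C$. If $p$ and $p'$ are minimizers for $\mu$ and $\mu'$, where $\Delta<\mu<\mu'$, then $C(p)\le C(p')$ and $L(p)\le L(p')$.*
- *(b) Suppose there is a gap in Theorem 2.5, and $G$ is continuous and strictly increasing on the range of $D$. Then minimizers exist for all $\mu>\Delta$, but no choice of them is continuous in $\mu$.*

So the jump occurs however smooth $G$ is.

## 3 Related Work

**Confidence-based mixtures and cascades.** The model, the reduction to (1) and the bound (2) are due to Zeng et al. (2024). Proposition 2.2 develops two ideas from their proof: comparing a minimizer with a point of higher confidence and lower loss, and shaping $G$ to select a dispersion level. Enomoto & Eda (2021) train cascades with a related confidence-weighted loss and evaluate it empirically. Jitkrittum et al. (2023) study when confidence suffices for deferral between given models. Mozannar & Sontag (2020) and Liu et al. (2026) prove consistency for losses with a separate deferral score or router. Their results do not cover (1), where one vector both predicts and routes.

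**Minimizers of modified cross-entropy.** Brand (1998) solves the stationarity equations of a multinomial likelihood with an entropic prior using the Lambert $W$ function. For negative entropy, (3) parametrizes equations of this type. What Theorem 2.5 adds is the global analysis: which stationary points are optimal, the single gap, and the threshold $1/3$. Charoenphakdee et al. (2021) and Shah et al. (2026) study the distortion caused by the focal loss, the latter also through majorization.

**Tools.** Symmetric quasiconvex functions are classically known to be monotone under majorization (Marshall et al., 2011). The concave majorant in §A.3 is the standard construction of isotonic regression (Robertson et al., 1988), which is also used to project onto permutahedra (Lim & Wright, 2016). The auxiliary polynomial in Lemma A.3 follows the classical method for moment inequalities (Karlin & Studden, 1966). Corollary 2.8(a) is a standard comparative statics argument (Topkis, 1978).

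## 4 Conclusion

We have determined exactly what an optimal weak expert can predict in Mowst. A symmetric gate can only sharpen the label distribution, and every sharpening that beats the strong expert occurs. Under variance or negative entropy, the prediction moves along one explicit curve with at most one gap. It would be interesting to obtain a similar description for Mowst$^\star$, the variant that mixes the two predictions before computing the loss.

## A Proof and Derivation

### A.1 Proof of Proposition 2.2

Let $p$ be a minimizer. Since $J(p)\le J(\alpha)<0$, we have $C(p)>0$ and $L(p)<\mu$. Any $q$ with $D(q)\ge D(p)$ and $L(q)<L(p)$ would have $J(q)<J(p)$. So $p$ is efficient.

Conversely, let $p$ be efficient with $L(p)<\mu$. The point $u$ is not efficient, so $d_0=D(p)>0$. For real $d\le d_0$, define

$$
\Gamma(d)=\min_{D(q)\ge d}L(q),\qquad R(d)=\frac{\mu-L(p)}{\mu-\Gamma(d)}\in(0,1].
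$$

Both functions are nondecreasing. By compactness, continuity of $D$ and lower semicontinuity of $L$, we have $\Gamma(d)\to\Gamma(d_0)=L(p)$ as $d\uparrow d_0$. Set

$$
G(d)=\frac d{d_0}\int_0^1R\bigl(d-t(d_0-d)\bigr)\,dt\qquad(0\le d\le d_0),
$$

with $G=0$ to the left of this interval and $G=1$ to its right. This $G$ is admissible and continuous, and $G\le R$ on $[0,d_0]$.

If $d=D(q)\le d_0$, then $-J(q)\le G(d)(\mu-\Gamma(d))\le\mu-L(p)=-J(p)$. If $D(q)>d_0$, then $J(q)\ge J(p)$ by efficiency. ∎

### A.2 Proof of Theorem 2.4

Write $g=\nabla L(p)=(-\alpha_j/p_j)_j$, $\chi=\chi(p)$ and $\gamma=\mu-L(p)$. The vector $g$ is constant only if $p=\alpha$.

**Necessity.** Let $p$ be a minimizer. It is efficient, and $\gamma>0$ and $C(p)>0$.

(a) Suppose $p\ne\alpha$. The set $U=\{D<D(p)\}$ is convex and relatively open. It contains $u$ but not $p$. So there is $\xi\ne0$ with $\sum_j\xi_j=0$ and $\langle\xi,q-p\rangle\le0$ for all $q\in U$. The inequality is strict at the interior point $u$.

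Let $y$ satisfy $\sum_jy_j=0$ and $\langle g,y\rangle<0$. By efficiency, $p+ty\in U$ for small $t>0$, so $\langle\xi,y\rangle\le0$. Hence, as a functional on $\{\sum_jy_j=0\}$, $\xi$ is a positive multiple of $g$. Therefore $\chi=\langle g,p-u\rangle>0$.

(b) Apply Theorem 2.6, which is proved independently in §A.3. It gives $\mathrm{KL}(\alpha\|\alpha')=0$, so $p$ sharpens $\alpha$.

(c) If $C$ is convex, then $C(u)=0$ gives $C(p+t(p-u))\ge(1+t)C(p)$ for small $t>0$. Optimality of $p$ then gives $(1+t)(\gamma-t\chi+o(t))\le\gamma$. Thus $\gamma\le\chi$.

**Sufficiency.** The point $\alpha$ is efficient for variance, so Proposition 2.2 covers it in (a) and (b). It fails the condition in (c). Now let $p\ne\alpha$. Convexity of $L$ gives

$$
\mu-L(q)\le\gamma+\chi-\langle g,q-u\rangle . \tag{4}
$$

In each case we construct a convex dispersion with $D(p)=\chi>0$, and take

$$
C=(D/\max D)^k,\qquad k=\chi/\gamma .
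$$

The function $d\mapsto d^k(\gamma+\chi-d)$ on $[0,\infty)$ is maximized at $d=\chi$. Hence $J(q)\ge J(p)$ whenever

$$
\mu-L(q)\le\gamma+\chi-D(q). \tag{5}
$$

(a) Let $D(q)=\max\{\langle g,q-u\rangle,\ \epsilon\|q-u\|_2\}$, where $0<\epsilon<\chi$ and $\epsilon^k(\mu-\Delta)<\chi^k\gamma$. Where the first term is the maximum, (4) gives (5). Elsewhere $D(q)\le\epsilon$, so $D(q)^k(\mu-L(q))<\chi^k\gamma$ and again $J(q)\ge J(p)$.

(b) Order the classes as in Definition 2.3. Then $\alpha$, $p$ and $g$ are all nonincreasing, and $p\ne u$. Let

$$
D(q)=\max_\sigma\langle g,\sigma q-u\rangle=\langle g,q^\downarrow-u\rangle ,
$$

where $\sigma$ ranges over permutations. This function is symmetric and convex. The terms in the maximum average to zero. Since $g$ is nonconstant, they are all equal only if $q=u$. So $D$ is an admissible dispersion, and $\chi=D(p)>0$. The rearrangement inequality gives $L(q)\ge L(q^\downarrow)$, and (4) at $q^\downarrow$ then gives (5).

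(c) If $\gamma\le\chi$, then $k\ge1$, so both constructions give a convex $C$. ∎

### A.3 Proofs of Theorem 2.6 and Corollary 2.7

A distribution $q$ *majorizes* $p$ if each partial sum of $q^\downarrow$ is at least the corresponding partial sum of $p^\downarrow$. By Rado's theorem (see Marshall et al., 2011), $p$ is then a convex combination of permutations of $q$. Symmetry and quasiconvexity give $D(q)\ge D(p)$, and so $C(q)\ge C(p)$.

**Construction.** Label the classes so that $p$ is nonincreasing, and put $\beta=\alpha^\downarrow$. Let $P_k$ and $B_k$ be the partial sums of $p$ and $\beta$. Let $\Phi$ be the least concave majorant of the points $(B_k,P_k)$, $0\le k\le n$. Define

$$
q_j=\Phi(B_j)-\Phi(B_{j-1}),\qquad r_j=q_j/\beta_j,\qquad \alpha'_j=p_j/r_j .
$$

The slopes $r_j$ are nonincreasing. The contact points, where $\Phi(B_k)=P_k$, divide the classes into consecutive blocks. On a block $\mathcal B$, the slope is the constant $p(\mathcal B)/\beta(\mathcal B)>0$. Hence $\alpha'(\mathcal B)=\beta(\mathcal B)$, and $\alpha'$ is a positive distribution. The distribution $q$ is nonincreasing and majorizes $p$.

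Within each block, $\alpha'$ is nonincreasing. At a contact point $0<k<n$, we have $q_k\le p_k$ and $q_{k+1}\ge p_{k+1}$, so

$$
\alpha'_k\ge\beta_k\ge\beta_{k+1}\ge\alpha'_{k+1}.
$$

Thus both $\alpha'$ and $p/\alpha'=r$ are nonincreasing, and $p$ sharpens $\alpha'$.

**The inequality.** Let $\tilde q$ be a permutation of $q$ with $L(\tilde q)=-\sum_j\beta_j\log q_j$. By the rearrangement inequality,

$$
\mathrm{KL}(\alpha\|\alpha')=L(p)-\Delta+\sum_j\alpha_j\log r_j\le L(p)-\Delta+\sum_j\beta_j\log r_j=L(p)-L(\tilde q).
$$

Since $J(u)=0$ and $C(\tilde q)\ge C(p)$,

$$
\inf J\le\min\{0,J(\tilde q)\}\le C(p)\bigl(L(\tilde q)-\mu\bigr).
$$

Therefore $J(p)-\inf J\ge C(p)(L(p)-L(\tilde q))\ge C(p)\,\mathrm{KL}(\alpha\|\alpha')$.

**Sharpness.** Take $n=2$, $G(x)=1$ for $x>0$, $\mu>\Delta$ and $1/2<p_1<\alpha_1$. Then $J(p)-\inf J=\mathrm{KL}(\alpha\|p)$. Every $\alpha'$ sharpened by $p$ has $\alpha'_1\le p_1$, so $\mathrm{KL}(\alpha\|\alpha')\ge\mathrm{KL}(\alpha\|p)$. ∎

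**Proof of Corollary 2.7.** If $p$ sharpens $\alpha'$, then every most likely class $\hat y$ of $p$ is most likely under $\alpha'$. By Pinsker's inequality,

$$
\max_j\alpha_j-\alpha_{\hat y}\le\|\alpha-\alpha'\|_1\le\sqrt{2\,\mathrm{KL}(\alpha\|\alpha')}.
$$

Let $\varepsilon_i$ be the excess loss of group $i$, so that $\sum_i\pi_i\varepsilon_i\le\varepsilon$. By Theorem 2.6, the sum to be bounded is at most $\sum_i\pi_i\sqrt{2C(p_i)\varepsilon_i}\le\sqrt{2\varepsilon}$. ∎

### A.4 Proofs related to Theorem 2.5

The proof has three main steps. Efficient points lie on the curve (Lemma A.1). The loss decreases along the curve on at most one interval (Lemma A.3). The two increasing parts of the curve exchange optimality exactly once, which follows from Lemma A.5.

Throughout, $\alpha$ is nonincreasing. Put $b=1$ for variance and $b=0$ for negative entropy, and let $a=1+b$. In both cases, for $x>0$,

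$$
a\psi(x)=x\bigl(1+\psi'(x)\bigr),\qquad x\psi''(x)=b\psi'(x)-1. \tag{6}
$$

Also, for each $S>0$, the difference $\psi'(Sx)-S^b\psi'(x)$ does not depend on $x$.

**Lemma A.1.** *Up to a permutation of classes with equal $\alpha_j$, every efficient point is some $p(s)$.*

*Proof.* Let $p\ne\alpha$ be efficient. If $\alpha_i>\alpha_j$ and $p_i<p_j$, swapping $p_i$ and $p_j$ lowers $L$ and preserves $D$. So we may assume that $p$ is nonincreasing.

Since $p\ne u$, the vectors $\nabla D(p)$ and $\mathbf 1$ are linearly independent. The first- and second-order Lagrange conditions therefore apply. The first-order conditions read

$$
\alpha_j=p_j\bigl(\nu+\lambda\psi'(p_j)\bigr)
$$

with $\lambda\ge0$, and $\lambda>0$ because $p\ne\alpha$. There are $S,c>0$ such that

$$
t\bigl(\nu+\lambda\psi'(t)\bigr)=\psi(St)/c\qquad\text{for all }t>0. \tag{7}
$$

For entropy, take $S=e^{1-\nu/\lambda}$ and $c=S/\lambda$. For variance, $\alpha_j>0$ forces $\nu+\lambda>0$, and we take $S=2\lambda/(\nu+\lambda)$ and $c=S/(\nu+\lambda)$. Then $x=Sp$ satisfies $\psi(x_j)=c\alpha_j>0$, so $x\in(0,1)^n$.

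It remains to show that $x_2\le s_0$. Otherwise $x_1\ge x_2>s_0$ and $\psi(x_1)\ge\psi(x_2)$, which forces $x_1=x_2$ and $\alpha_1=\alpha_2$. The direction $e_1-e_2$ is then tangent to both constraints, and the second-order condition gives $\alpha_1/p_1^2+\lambda\psi''(p_1)\ge0$. But differentiating (7) at $p_1$ gives

$$
\alpha_1/p_1+\lambda p_1\psi''(p_1)=S\psi'(x_1)/c<0,
$$

a contradiction. ∎

**Identities along the curve.** Write $\ell(s)=L(p(s))$ and $d(s)=D(p(s))$. For $s\in(0,1)$, define

$$
c=\frac{\psi(s)}{\alpha_1},\quad S=\sum_jx_j,\quad z_j=\psi'(x_j),\quad \bar z=\sum_jp_jz_j,\quad m=\sum_jp_j\psi'(p_j).
$$

Then $-1<z_1\le\dots\le z_n$ and $z_1<z_n$. From (6) and $\psi(x_j)=c\alpha_j$ we get $1+\bar z=ac/S$ and

$$
\frac{\alpha_j}{p_j}=\frac{1+z_j}{1+\bar z}=1+\lambda\bigl(\psi'(p_j)-m\bigr),\qquad \lambda=\lambda(s)=\frac{S^b}{1+\bar z}>0. \tag{8}
$$

Since $\sum_jp_j'(s)=0$, it follows that

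$$
\ell'(s)=\lambda(s)\,d'(s)\qquad(s\ne s_0). \tag{9}
$$

Call $s<s_0$ the *lower branch* and $s>s_0$ the *upper branch*. On each branch $c$ is a smooth coordinate. It increases with $s$ on the lower branch and decreases on the upper one. Let a dot denote the operator $ac\,\frac{\mathrm d}{\mathrm dc}$, and put

$$
w_j=1/z_j,\qquad T=\sum_j\alpha_jw_j,\qquad Q(w)=w(w+1)(w-b).
$$

We have $\mathrm dx_j/\mathrm dc=\alpha_jw_j$. Using (6) and $\ell=\log S-\sum_j\alpha_j\log x_j$, we obtain

$$
\frac{\mathrm dS}{\mathrm dc}=T,\qquad \frac{\dot x_j}{x_j}=1+w_j,\qquad \dot w_j=Q(w_j), \tag{10}
$$

$$
\dot\ell=\bar zT-1=\frac{\bar z\sum_jp_jw_j-1}{1+\bar z}. \tag{11}
$$

We record four consequences.

(i) *Endpoints.* As $s\to0$, we have $x_j/x_1\to\alpha_j/\alpha_1$. For entropy this uses $\log x_j/\log s\to1$. So the curve is continuous on $[0,1)$. As $s\to1$, we have $p(s)\to e_1$ and $\ell(s)\to\infty$.

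(ii) *$p_1(s)$ strictly increases.* By (10), the dot derivative of $\log(x_j/x_1)$ is $w_j-w_1$. For $j\ge2$, this is nonpositive on the lower branch and positive on the upper one. So each ratio $x_j/x_1$ is nonincreasing in $s$, and it strictly decreases for $j=n$.

(iii) *$d(s)>d(0)$ for $s>0$.* Strict convexity gives $D(p)-D(\alpha)>\sum_j\alpha_j(-\psi'(\alpha_j))(p_j/\alpha_j-1)$. By (8), the right side is the covariance under $\alpha$ of two nonincreasing sequences. It is therefore nonnegative.

(iv) *$\ell'>0$ on the lower branch.* There the $z_j$ are positive and not all equal, so (11) is positive by the Cauchy–Schwarz inequality.

On the upper branch, $\ell'$ has the sign of $1-\bar zT$. There $w_1<-1$ and $w_2\ge\dots\ge w_n>b$. Put

$$
\kappa=(1-b)/3,\qquad v_j=w_j+\kappa,\qquad V=-v_1 .
$$

**Lemma A.2.** *On the upper branch:*

1. *$0<v_j\le V$ for $j\ge2$, and $v_n<V$.*
2. *If $\bar zT\ge1$, then $\bar z>0$ and $T>b$.*

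*Proof.* (1) For variance, $\psi(x_j)=(1-z_j^2)/4$. So $z_j\ge|z_1|$, with strict inequality for $j=n$.

For entropy, let $f(z)=z-\log(1+z)$ and $\epsilon=-z_1\in(0,1)$. The inequality $\psi(x_j)\le\psi(x_1)$ says that $f(z_j)\ge f(-\epsilon)$. Put $\zeta=3\epsilon/(3-2\epsilon)$. The difference $f(-\epsilon)-f(\zeta)$ vanishes at $\epsilon=0$ and has derivative

$$
\frac{4\epsilon^4}{(1-\epsilon)(3+\epsilon)(3-2\epsilon)^2}>0 .
$$

Since $f$ increases on $(0,\infty)$, we get $z_j>\zeta$. This means $w_j<1/\epsilon-2/3$, that is, $v_j<V$.

(2) Suppose $\bar z\le0$. If $\sum_jp_jw_j\ge0$, then (11) is negative. Otherwise $|\bar z|\le p_1|z_1|$ and $|\sum_jp_jw_j|\le p_1|w_1|$, because only the first term of each sum is negative. The product is then at most $p_1^2<1$, so (11) is again negative.

Thus $\bar zT\ge1$ forces $\bar z>0$ and $T\ge1/\bar z$. Finally $1/\bar z>b$, since $\bar z<1$ for variance. ∎

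**Lemma A.3.** *The set $\{s\neq s_0:\ell'(s)<0\}$ is empty or is an interval $(s_1,s_2)$ with $s_0\le s_1<s_2<1$. Outside it, $\ell'>0$ except at finitely many points.*

*Proof.* By (iv), it suffices to work on the upper branch, where we use the coordinate $c$. By Lemma A.2, $\ell'>0$ outside $I=\{c:T>b\}$.

**Step 1: $I$ is an interval or is empty.** Let $M=\dot T=\sum_j\alpha_jQ(w_j)$. In the variable $v=w+\kappa$,

$$
Q(w)=v^3-Av+B,\qquad A=b+3\kappa^2,\quad B=2\kappa^3 .
$$

We have $Q(w_1)<0$, and $Q(w_j)>0$ for $j\ge2$. By (10) and Lemma A.2,

$$
\dot M-Q'(w_1)M=3\sum_{j\ge2}\alpha_jQ(w_j)(v_j^2-V^2)<0 .
$$

The left side is $|Q(w_1)|$ times the dot derivative of $M/|Q(w_1)|$. So $M$ changes sign at most once, from positive to negative. Hence the superlevel sets of $T$ are intervals.

**Step 2: reduction to a moment inequality.** On $I$, define

$$
h=S-\frac{acT}{1+T}=\frac{S(1-\bar zT)}{1+T}.
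$$

This function has the sign of $\ell'$. By (10),

$$
\frac{\mathrm dh}{\mathrm dc}=T-\frac{aT}{1+T}-\frac{M}{(1+T)^2}=\frac{E}{(1+T)^2},\qquad E=Q(T)-M .
$$

We claim that $\dot E>0$ at every zero of $E$ in $I$.

Let $\tau=T+\kappa=\sum_j\alpha_jv_j$. On $I$ we have $\tau>\kappa$, so $2\tau^3>B$. For a polynomial $\phi$, put

$$
\Lambda(\phi)=\phi(\tau)-\sum_j\alpha_j\phi(v_j).
$$

Then $\Lambda(1)=\Lambda(v)=0$ and $E=\Lambda(v^3)$. At a zero of $E$ we have $M=Q(T)$, and so

$$
\dot E=Q'(T)Q(T)-\sum_j\alpha_jQ'(w_j)Q(w_j)=\Lambda\bigl((3v^2-A)(v^3-Av+B)\bigr)=3\Lambda(v^5+Bv^2).
$$

**Step 3: proof of the claim.** Put $\sigma=2\tau+V$ and

$$
\omega=\frac{2\tau(\tau+V)^2-B}{\sigma}>0,\qquad \phi(v)=(v-\tau)^2(v-V)(v^2+\sigma v+\omega).
$$

The coefficients of $v^5$, $v^4$ and $v^2$ in $\phi$ are $1$, $0$ and $2\tau(\tau+V)^2-\sigma\omega=B$. At a zero of $E$, the functional $\Lambda$ annihilates $1$, $v$ and $v^3$. Hence $\dot E=3\Lambda(\phi)$.

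Now $\phi(\tau)=0$. Also $\phi\le0$ on $[0,V]$, which contains $v_2,\dots,v_n$. At $v_1=-V$, the last factor of $\phi$ equals

$$
V^2-\sigma V+\omega=\frac{2\tau^3-B}{\sigma}>0,
$$

so $\phi(v_1)<0$. Therefore $\Lambda(\phi)>0$, which proves the claim.

It follows that $E$ has at most one zero in $I$, where it passes from negative to positive. So $h$ first strictly decreases and then strictly increases, and either part may be absent. Thus $\{h<0\}$ is an open interval or is empty, and $h$ has at most two zeros. Finally, $s_2<1$ because $\ell(s)\to\infty$. ∎

**Lemma A.4.** *If $\alpha_1\ge1/3$, then $\ell'>0$ on the upper branch. If $\alpha_1=\alpha_2=\alpha_3$, then $\ell'<0$ somewhere, and the same holds for all nearby $\alpha$.*

*Proof.* Let $\alpha_1\ge1/3$, and suppose that $\bar zT\ge1$ at some point of the upper branch. By Lemma A.2, $\bar z>0$, $T>b$ and $w_1\le-w_2-2\kappa$. For $n=2$, the last inequality gives $T\le0$, a contradiction. For $n\ge3$,

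$$
T\le-\alpha_1(w_2+2\kappa)+\alpha_2w_2+(1-\alpha_1-\alpha_2)w_3\le(1-2\alpha_1)w_3-2\kappa\alpha_1\le\frac{w_3-2\kappa}3. \tag{12}
$$

Since $T>b$, this gives $z_3<1/3$ for variance and $z_3<3/2$ for entropy.

Put $\rho=\alpha_3/\alpha_1$. Then $\rho\ge\psi(x_3)/\psi(s_0)$. This ratio is $1-z_3^2$ for variance and $(1+z_3)e^{-z_3}$ for entropy. In both cases $1-\rho\le\min\{z_3,1/2\}$, where for entropy we use $\frac52e^{-3/2}>\frac12$. Therefore

$$
\eta:=\sum_{j\ge4}\alpha_j\le1-\alpha_1(1+2\rho)\le\tfrac23(1-\rho)\le\min\{\tfrac23z_3,\tfrac13\}.
$$

By (8),

$$
\frac1{1+\bar z}=\sum_j\frac{\alpha_j}{1+z_j}\ge\frac{1-\eta}{1+z_3},\qquad\text{so}\qquad \bar z\le\frac{z_3+\eta}{1-\eta}\le\frac52z_3 .
$$

Together with (12), this gives $\bar zT\le5/6$, a contradiction.

Now suppose that exactly $k\ge3$ classes share the largest probability. Since $\alpha\ne u$, we have $k<n$. Let $s\downarrow s_0$. Then $|w_1|\to\infty$. Because $\psi''(s_0)<0$, we have $w_j/|w_1|\to1$ for $2\le j\le k$. For $j>k$, both $z_j$ and $p_j$ have positive limits. Hence $T\to\infty$ while $\bar z$ has a positive limit. So $\bar zT>1$ at some $s>s_0$. At this fixed $s$, the product $\bar zT$ is continuous in $\alpha^\downarrow$. ∎

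**Lemma A.5.** *If $0<s<\tilde s<1$ and $d(s)=d(\tilde s)$, then $\lambda(s)>\lambda(\tilde s)$.*

*Proof.* Write $p,\lambda$ and $\tilde p,\tilde\lambda$ for the values at $s$ and $\tilde s$, and suppose $\tilde\lambda\ge\lambda$. By (6), $m=a\sum_j\psi(p_j)-1$, so $m$ is the same at both points. Define $\theta$ by $\psi'(\theta)=m$. Since $p\ne u$, and by (ii), we have $0<\theta<p_1<\tilde p_1$.

Let

$$
F(t)=t\bigl(1+\lambda(\psi'(t)-m)\bigr)=\psi(St)/c,
$$

and define $\tilde F$ in the same way at $\tilde s$. Both functions are concave, vanish at $0$, and fix $\theta$. We have $\tilde F\ge F$ on $[0,\theta]$ and $\tilde F\le F$ on $[\theta,\infty)$. For $j\ge2$, the point $p_j$ is the smallest solution of $F=\alpha_j$, and $F$ strictly increases up to it. The same holds for $\tilde p_j$ and $\tilde F$. Fix $j\ge2$.

- If $p_j\le\theta$, then $\tilde F(p_j)\ge\alpha_j$, so $\tilde p_j\le p_j$.
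- If $p_j>\theta$, then $\alpha_1\ge\alpha_j>\theta$. Since $\tilde p_1>\theta$ and $\tilde F(\tilde p_1)=\alpha_1>\tilde F(\theta)$, concavity gives $\tilde F\le\theta<\alpha_j$ on $[0,\theta]$. On $[\theta,p_j)$ we have $\tilde F\le F<\alpha_j$. So $\tilde p_j\ge p_j$.

Thus, from $p$ to $\tilde p$, every coordinate stays on its side of $\theta$ and moves weakly away from it. The first coordinate moves strictly. The function $\psi(t)-mt$ is strictly concave with its maximum at $\theta$. Summing it over the coordinates gives $\sum_j\psi(\tilde p_j)<\sum_j\psi(p_j)$. This contradicts $d(s)=d(\tilde s)$. ∎

**Proof of Theorem 2.5.** Let $K=\{s:p(s)\text{ is efficient}\}$. It contains $0$.

(a) The first statement follows from Proposition 2.2 and Lemma A.1. For the second, let $L(q)<\mu$. A minimizer of $L$ over $\{D\ge D(q)\}$ is efficient, so it lies on the curve. Its value of $J$ is at most $J(q)$. Hence the infimum of $J$ over the curve is its global infimum.

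(b) Let $D(\alpha)<\delta<D(e_1)$. Every minimizer of $L$ over $\{D\ge\delta\}$ has $D=\delta$, because $\alpha$ is the only local minimizer of $L$. It is efficient, so it lies on the curve. Together with (iii), this shows that $s\in K$ if and only if $p(s)$ has the least loss among the points of the curve with dispersion $d(s)$.

If the interval of Lemma A.3 is empty, then $\ell$ and $d$ strictly increase by (9), and $K=[0,1)$.

Otherwise, both functions strictly increase on $[0,s_1]$, strictly decrease on $[s_1,s_2]$, and strictly increase on $[s_2,1)$. On these three pieces, write $\ell$ as a function $f_1$, $f_2$, $f_3$ of $d$. Put $\delta_1=d(s_1)$ and $\delta_2=d(s_2)$. By (i) and (iii), all three functions are defined on $[\delta_2,\delta_1]$, and every other value of $d$ is taken only once.

The $f_i$ are continuous. By (9) and Lemma A.5, $f_1'>f_2'>f_3'$ on $(\delta_2,\delta_1)$ outside a finite set. Since $f_1(\delta_1)=f_2(\delta_1)$ and $f_2(\delta_2)=f_3(\delta_2)$, we obtain

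$$
f_1<f_2\ \text{ on }[\delta_2,\delta_1),\qquad f_3<f_2\ \text{ on }(\delta_2,\delta_1].
$$

So $f_1-f_3$ is strictly increasing, negative at $\delta_2$ and positive at $\delta_1$. Let $\delta_*$ be its unique zero. The least loss is given by $f_1$ alone below $\delta_*$, by $f_3$ alone above $\delta_*$, and by both at $\delta_*$. Hence $K=[0,s_-]\cup[s_+,1)$, where $s_-\in(0,s_1)$ and $s_+\in(s_2,1)$ solve $d(s)=\delta_*$.

(c), (d) By the proof of (b), there is a gap exactly when $\ell'<0$ somewhere. Both parts now follow from Lemma A.4. For the last assertion of (d), take $\alpha_1=\alpha_2=\alpha_3=t$ and $\alpha_j=(1-3t)/(n-3)<t$ for $j\ge4$. ∎

### A.5 Proof of Corollary 2.8

(a) Adding the two optimality inequalities gives $(C(p')-C(p))(\mu'-\mu)\ge0$. So $C(p')\ge C(p)>0$. If $L(p')<L(p)$, then $p'$ would be strictly better than $p$ at $\mu$.

(b) The function $J$ is lower semicontinuous on $\mathcal S$, so a minimizer $p^*$ exists. Since $L(p^*)<\mu$, we have $p^*\to\alpha$ as $\mu\downarrow\Delta$. For every interior $q$,

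$$
\mu\,C(p^*)\ge-J(p^*)\ge C(q)\bigl(\mu-L(q)\bigr).
$$

So $C(p^*)\to\max C$ as $\mu\to\infty$. This maximum is attained only at the vertices of $\mathcal S$, and hence $\max_jp^*_j\to1$.

By Theorem 2.5 and (ii), $\max_jp_j^*$ never lies in the nonempty interval $(p_1(s_-),p_1(s_+))$, whose endpoints lie strictly between $\alpha_1$ and $1$. It therefore cannot be continuous in $\mu$. ∎

## B Limitations

Like the theorem they refine, our results assume a fixed strong expert, positive label probabilities, and a weak expert that can choose any prediction on each group. They describe exact and approximate global minimizers of the training loss. They do not address generalization or the path taken by gradient descent. Theorem 2.5 covers gates built on variance alone or on negative entropy alone, and not a learned function of both. Its gap is the part of the curve that every $G$ must skip, and a particular $G$ may skip more.
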